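# Tuning componentwise Hastings algorithms from finitely many lags

Claude

*Autonomous unpublished manuscript*

## Abstract

The selection probabilities of a random sweep sampler are often chosen to minimize an asymptotic variance. Levine, Yu, Hanley and Nitao (2005) do so by expanding that variance to lag two. We determine how far such a method can be improved. Consider $d$ reversible, positive semidefinite component updates whose uniform sweep has relaxation time at most $\tau$. Among all rules that use the exact covariances of the estimand up to lag $k$, the smallest worst-case ratio of achieved to optimal variance is of order $\min\{d,1+\tau/k^2\}$. In particular, for the Gibbs sampler on $d$ independent Gaussian components, every second-order rule loses a factor of order $d$ on some estimand, and order $\sqrt d$ lags are necessary and sufficient for a bounded loss. If the estimand is instead observed along $N$ stationary pilot runs of length $k$, then $k^2$ is replaced by $k\min(k,\log N)$. Here the upper bound requires bounded kurtosis and $N$ above a polynomial in $d$ and $k$. Both upper bounds are attained by a multiplicative update driven by a Chebyshev lag window.

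*Keywords:* Markov chain Monte Carlo; Gibbs sampler; Selection probabilities; Asymptotic variance; Minimax lower bounds

## 1. Introduction

Many Markov chain Monte Carlo routines sample a distribution $\pi$ on $\mathbf X=\{X(1),\dots,X(d)\}$ by changing one component, or block, at a time. Under a random sweep, component $i$ is visited with probability $\alpha_i$. If the output is used to estimate $E_\pi h$, a natural measure of the sweep is the risk

$$R(\boldsymbol\alpha)=V+2\sum_{j\ge1}\gamma_j(\boldsymbol\alpha),\tag{1}$$

where $V=\operatorname{Var}_\pi h$ and $\gamma_j(\boldsymbol\alpha)$ is the stationary lag $j$ autocovariance of $h$.

The series is rarely available, so Levine et al. (2005, Section 5) and Levine and Casella (2006, 2008) cut it short. With exact covariances in place of estimates, their method is the case $k=2$, $\delta=0$ of the following.

**Algorithm 1.1.** Truncated risk rule

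1. `Choose` a number of lags $k$ and a floor $\delta\in[0,1/d]$.
2. `Minimize` $V+2\sum_{j=1}^k\gamma_j(\boldsymbol\alpha)$ over probability vectors with all $\alpha_i\ge\delta$.
3. `Run` the sampler with the minimizer.

Levine et al. (2005) report risk reductions of 24–46% in three-dimensional examples. They remark that more terms could be used, but that two have been enough in their experience.

As a motivating example, take Gibbs updates of two independent standard Gaussian components and $h=X(1)+X(2)/2$. The optimal sweep is $(2/3,1/3)$. The second-order rule returns $(1,0)$, which has infinite risk. A floor repairs this example, and one might hope that a floor, a few more lags and a better objective function would repair the method in general. We show that they do not, because the early lags need not contain the required information.

Call the ratio of a rule's expected risk to the optimal risk its *loss*. The table gives the order of the worst-case loss for Gibbs updates of independent components.

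| Information and rule | Estimands | Worst-case loss |
|---|---|---|
| $k$ exact lags, Algorithm 1.1 with $\delta=1/(2d)$ | all | $1+d/k$ |
| $k$ exact lags, best rule | all | $1+d/k^2$ |
| $N$ pilot runs of length $k$, best rule, $N$ above a polynomial in $d,k$ | bounded kurtosis | $1+d/\{k\min(k,\log N)\}$ |
| $k$ exact lags, best rule, $k$ fixed | interactions of order at most $k+1$ | $\sqrt d$ |

The second and third rows are special cases of results for all reversible, positive semidefinite updates with a given bound on the relaxation time.

Earlier work shows how much a good sweep can gain. Chimisov et al. (2018) prove that the spectral gap can improve by at most a factor $d$ over the uniform sweep, and they and Power (2026) give examples with gains of that order. Lag windows and moment constraints have been studied for estimating (1) for one fixed chain (Vats and Flegal, 2022; Berg and Song, 2023). We know of no earlier bound on how well a sweep can be chosen from a given number of lags. Convergence during adaptation is a separate and delicate matter (Łatuszyński et al., 2013). It does not arise here, since we assess the fixed sweep that a rule returns.

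The closest mathematical antecedent is the approximate inclusion–exclusion theorem of Linial and Nisan (1990). For $k$ up to about $\sqrt d$, the $k$-wise intersections of $d$ events determine the probability of their union only to a factor of order $d/k^2$. In our problem the analogue of the union is $V$, which is known. We need instead many indistinguishable problems, each with small optimal risk, whose good sweeps are incompatible. A domination property of Pólya urns provides them.

We borrow several tools: interpolation at perfect squares (Špalek, 2008), moment matching (see Wu and Yang, 2019), Chebyshev acceleration (Golub and Varga, 1961), the trade between a polynomial's degree and its coefficient size (Servedio et al., 2012), and multiplicative weights (Arora et al., 2012).

Section 2 defines the sampler and the tuning rules. Section 3 states the lower bounds, and Section 4 gives an algorithm that attains them. Section 5 treats truncation and low-order interactions for independent components. Section 6 discusses the scope of the results. All proofs are in Appendix A.

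## 2. Componentwise Hastings algorithm

### 2.1. Risk

Throughout, $d\ge2$ and $k\ge1$. The letters $c$ and $C$ denote positive absolute constants. A *problem* consists of a target $\pi$, a nonconstant estimand $h\in L^2(\pi)$, and $\pi$-reversible kernels $P_1,\dots,P_d$, where $P_i$ changes only component $i$.

We assume that each $P_i$ is positive semidefinite on $L^2(\pi)$. This holds for Gibbs updates, for lazy Hastings updates, and for random walk Metropolis updates with Gaussian increments (Baxendale, 2005). In formulas we take $h$ centered, and operators act on centered functions.

Write $P_\alpha=\sum_i\alpha_iP_i$ and $L_\alpha=I-P_\alpha$, so that $\gamma_j(\boldsymbol\alpha)=\langle h,P_\alpha^jh\rangle$. Let $\mathbf u=(1/d,\dots,1/d)$. A problem has *relaxation time at most* $\tau$ if $L_u\ge I/\tau$. Testing on a function of one component shows that $\tau\ge d$. Gibbs updates of independent components have relaxation time exactly $d$.

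Let $\nu_\alpha$ be the spectral measure of $L_\alpha$ at $h$. It has mass $V$ and is supported on $[0,1]$. By the spectral theorem (see, for example, Sherlock, 2018),

$$G(\boldsymbol\alpha):=\sum_{j\ge0}\gamma_j(\boldsymbol\alpha)=\int\frac{\nu_\alpha(dx)}x=\sup_f\{2\langle h,f\rangle-\langle f,L_\alpha f\rangle\}.\tag{2}$$

Consequently

$$V\le G\le R=2G-V\le2G,\qquad G(\boldsymbol\alpha)\le G(\boldsymbol\beta)/t\ \text{ if }\boldsymbol\alpha\ge t\boldsymbol\beta\text{ coordinatewise}.\tag{3}$$

Put $R^*=\inf_\alpha R(\boldsymbol\alpha)$. Since $\mathbf u\ge\boldsymbol\beta/d$ for every sweep $\boldsymbol\beta$,

$$R(\mathbf u)+V\le d\,(R^*+V).\tag{4}$$

Thus a loss of order $d$ is available without any tuning.

### 2.2. Tuning rules

A *rule of order* $k$ is a possibly randomized choice of $\hat{\boldsymbol\alpha}$ based only on the numbers

$$\langle h,P_{i_1}\cdots P_{i_j}h\rangle,\qquad 0\le j\le k,\quad i_1,\dots,i_j\in\{1,\dots,d\}.\tag{5}$$

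These determine $V$ and $\gamma_1(\boldsymbol\alpha),\dots,\gamma_k(\boldsymbol\alpha)$ for every $\boldsymbol\alpha$. Algorithm 1.1 is such a rule, and so is any method that reweights or extrapolates those lags.

An $(N,k)$ *pilot rule* observes at most $N$ runs. Each starts from a fresh draw from $\pi$ and makes at most $k$ updates. Before each run, the rule chooses the sequence of components to be updated, possibly at random and in light of earlier runs. It sees every state visited and the value of $h$ there, and it has no other access to $h$.

For either kind of rule, the *loss* on a problem is $E\{R(\hat{\boldsymbol\alpha})\}/R^*$.

## 3. Lower bounds

In all the examples of this section the target is standard Gaussian and each component is a block of $r$ coordinates. The update $P_i$ redraws one uniformly chosen coordinate of block $i$. For $r=1$ this is the ordinary Gibbs sampler. For $r>1$ it is a Hastings update with a random proposal distribution in the sense of Besag et al. (1995), and it always accepts. The bounds hold even if the rule is told the target and the kernels.

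### 3.1. Exact covariances

**Theorem 3.1.** *Suppose that $\tau\ge d$. Then every rule of order $k$ has loss at least*

$$c\min\{d,\ 1+\tau/k^2\}$$

*on some problem with relaxation time at most $\tau$ and a multilinear polynomial estimand. If $\tau=d$, the sampler is the Gibbs sampler for $N_d(\mathbf 0,\mathbf I)$.*

The idea is to divide the coordinates into groups of size $m$, which is about $k^2$ when $r=1$. The estimand has a linear part carried by one hidden group. Interaction terms make the covariances (5) exactly the same whichever group is hidden. These terms decorrelate quickly, so a sweep that favors the hidden group has risk of order $m$. A rule that cannot find the group has risk at least of order $\tau$.

Without a bound on the relaxation time, the constant can be identified.

**Theorem 3.2.** *Suppose that $\varepsilon>0$. Then for every rule of order $k$ there is a problem with finite relaxation time on which*

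$$\frac{E\{R(\hat{\boldsymbol\alpha})\}}{R^*}\ \ge\ \frac{E\{R(\hat{\boldsymbol\alpha})\}+V}{R^*+V}\ \ge\ d-\varepsilon.$$

So no finite number of lags improves at all on the guarantee (4) of the uniform sweep, in any dimension.

### 3.2. Pilot runs

A pilot rule may use any statistic of its runs, including statistics of the states themselves. This does not overcome the lower bound, and sampling error makes it worse.

**Theorem 3.3.** *Suppose that $\tau\ge d$ and $N\ge2$. Then every $(N,k)$ pilot rule has loss at least*

$$c\min\Big\{d,\ 1+\frac{\tau}{k\min(k,\log N)}\Big\}$$

*on some problem with relaxation time at most $\tau$ in which $h(\mathbf X)$ is normally distributed. If $\tau=d$, the sampler is the Gibbs sampler for $N_d(\mathbf 0,\mathbf I)$.*

The estimand in Theorem 3.3 is not smooth, and it depends on $N$.

## 4. Chebyshev lag windows

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. For positive integers $b$ and $\ell$, put $\omega=1+\ell^{-2}$, $\theta=1/(b\ell^2)$, and

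$$q(y)=\frac{1-T_\ell(\omega y^b)/T_\ell(\omega)}{1-y}=\sum_{j=0}^{b\ell-1}q_jy^j.\tag{6}$$

The function $f=q(P_\alpha)h$ stands in for $(L_\alpha+\theta)^{-1}h$. We give component $i$ the score

$$z_i(\boldsymbol\alpha)=\frac{\langle f,(I-P_i+\theta)f\rangle}{\langle h,f\rangle}
=\frac{\sum_{j,j'}q_jq_{j'}\{(1+\theta)\gamma_{j+j'}(\boldsymbol\alpha)-\langle h,P_\alpha^jP_iP_\alpha^{j'}h\rangle\}}{\sum_jq_j\gamma_j(\boldsymbol\alpha)}.\tag{7}$$

It involves covariances across at most $2b\ell-1$ updates.

**Algorithm 4.1.** Chebyshev tuning rule

1. `Set` $\boldsymbol\alpha^{(1)}=\mathbf u$ and $M=\lceil\theta^{-1}\log d\rceil$.
2. On round $t=1,\dots,M$:
   - a. `Compute` or estimate each $z_i(\boldsymbol\alpha^{(t)})$, and truncate it to $[0,2/\theta]$. Call the result $\hat z_i^{(t)}$.
   - b. `Update` $\alpha_i^{(t+1)}\propto\alpha_i^{(t)}(1+\theta\hat z_i^{(t)}/2)$.
3. `Return` $\hat{\boldsymbol\alpha}=(\mathbf u+\bar{\boldsymbol\alpha})/2$, where $\bar{\boldsymbol\alpha}=M^{-1}\sum_{t=1}^M\boldsymbol\alpha^{(t)}$.

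**Theorem 4.1.** *Suppose that*

a. *the relaxation time is at most $\tau$; and*

b. *Algorithm 4.1 uses exact scores, $b=1$ and $\ell=\lceil k/2\rceil$.*

*Then the algorithm is a rule of order $k$, with loss at most $\min\{4d,\ 144\max(1,4\tau/k^2)\}$.*

**Theorem 4.2.** *Suppose that*

a. *the relaxation time is at most $\tau$;*

b. *$E_\pi(h-E_\pi h)^4\le\kappa V^2$ for a known $\kappa\ge3$; and*

c. *$N\ge C_0(\kappa dk^8)^2$, where $C_0$ is a sufficiently large absolute constant.*

*Then Algorithm 4.1 can be implemented as an $(N,k)$ pilot rule with loss at most*

$$C\min\Big\{d,\ 1+\frac{\tau}{k\min(k,\log N)}\Big\}.$$

These bounds match Theorems 3.1 and 3.3 up to absolute constants. The algorithm does not need to know $\tau$. We have not tried to optimize the exponents in condition (c).

## 5. Independent components

In this section the components are independent and the updates are Gibbs updates, so $\tau=d$.

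### 5.1. Truncated risk

With the right floor, truncation at lag $k$ does help, but quadratically less than Algorithm 4.1.

**Theorem 5.1.** *Algorithm 1.1 has the following properties.*

a. *If $k<d$, there is a linear function of $N_d(\mathbf 0,\mathbf I)$ on which its loss is at least $1/(12k\delta)\ge d/(12k)$. The loss is infinite if $\delta=0$.*

b. *If $\delta=1/(2d)$, its loss is at most $4(1+2d/k)$ for every product target and every estimand.*

### 5.2. Low-order interactions

Say that $h$ has *interaction order at most* $\Delta$ if it is a sum of square integrable functions of at most $\Delta$ components each.

**Theorem 5.2.** *Suppose that the estimand is known to have interaction order at most $\Delta$.*

a. *If $\Delta\le k$, some rule of order $k$ has loss one.*

b. *For every $\Delta$, the first-order rule $\hat\alpha_i\propto\langle h,(I-P_i)h\rangle^{1/2}$ has loss at most $2\sqrt{\Delta d}$.*

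c. *If $\Delta>k$, every rule of order $k$ has loss at least $c_k\sqrt d$ on some polynomial of degree at most $k+1$ in $N_d(\mathbf 0,\mathbf I)$. Here $c_k>0$ depends only on $k$.*

Thus two lags determine the optimal sweep for multilinear quadratic estimands. For cubic estimands, the best second-order rule already loses a factor of order $\sqrt d$.

## 6. Discussion

For independent components, a bounded worst-case loss takes order $d$ lags with truncation and order $\sqrt d$ exact lags with the best rule. That saving relies on very accurate covariances. If the number of pilot runs is polynomial in $d$, Theorem 3.3 requires runs of length at least $cd/\log d$, which is within a logarithmic factor of a full sweep.

These are worst-case statements, and they do not conflict with the gains that Levine et al. (2005) observed in three dimensions. The lower bounds do not cover methods that analyze a formula for $h$, and they give no restriction on pilot runs longer than the relaxation time. For $\tau\ge2d$ the examples use Hastings updates of blocks. We have not proved the same dependence on $\tau$ within the class of exact Gibbs updates.

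Positive semidefiniteness is mainly a normalization. Replacing each $P_i$ by $(I+P_i)/2$ doubles both $R+V$ and the relaxation time, and the new covariances (5) are determined by the old ones. Hence Theorem 4.1 extends, with other constants, to all reversible updates if loss is measured through $R+V$.

## Appendix A. Proofs

### A.1. Product targets

Consider $D=dr$ independent coordinates, called *sites*, arranged in $d$ blocks of size $r$. Let $\Pi_e$ redraw site $e$, and let $P_i$ be the average of the $\Pi_e$ over block $i$. Then $P_\alpha=\sum_ep_e\Pi_e$, where $p_e=\alpha_i/r$ for $e$ in block $i$. Write $p(S)=\sum_{e\in S}p_e$.

Every centered $h$ has an orthogonal decomposition $h=\sum_{S\ne\emptyset}h_S$ with $\Pi_eh_S=1\{e\notin S\}h_S$ (Efron and Stein, 1981). Thus $L_\alpha h_S=p(S)h_S$, and the relaxation time is $D$. With $w(S)=\|h_S\|^2$ and $F=\{e_1,\dots,e_j\}$,

$$G(\boldsymbol\alpha)=\sum_{S\ne\emptyset}\frac{w(S)}{p(S)},\qquad
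\langle h,\Pi_{e_1}\cdots\Pi_{e_j}h\rangle=A(F):=\sum_{S\ne\emptyset,\ S\cap F=\emptyset}w(S).\tag{A.1}$$

Terms with $w(S)=0$ are omitted. The numbers (5) are averages of values $A(F)$ with $|F|\le k$.

For standard Gaussian sites $Z_e$, any nonnegative weights are realized by

$$h=\sum_{S\ne\emptyset}\sqrt{w(S)}\prod_{e\in S}Z_e.\tag{A.2}$$

Any weight placed on the empty set is ignored.

### A.2. Hiding a group

Let $m\le D$ be a multiple of $r$, and put $n=\lfloor D/m\rfloor$, so that $nm\ge D/2$. Choose disjoint groups $B_1,\dots,B_n$ of $m$ sites, each a union of blocks.

For $1\le\lambda<m$, define a random set $S$ as follows. Independently for each group, draw a $Beta(\lambda,m-\lambda)$ variable and include each site of the group independently with that probability. Call the law of $S$ $\mu_\lambda$. Within a group this is Pólya's urn: a given subset of size $t$ has probability $(\lambda)_t(m-\lambda)_{m-t}/(m)_m$, in rising factorials.

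Let $\mu_\lambda^g$ be the law of $S\cup\{e\}$, where $e$ is uniform on $B_g$ and independent of $S$.

**Lemma A.1.** *For $1\le\lambda<m$:*

a. *$\mu_\lambda(S\cap F=\emptyset)=\phi_F(\lambda)$, where $\phi_F(\lambda)=\prod_{g}\prod_{i=0}^{|F\cap B_g|-1}\{1-\lambda/(m+i)\}$;*

b. *$\mu_\lambda^g\le2\mu_\lambda$;*

c. *$\sum_{S\ne\emptyset}\mu_\lambda(S)/|S|\le3/(n\lambda)$.*

**Proof.** A given set of $t$ sites in one group is avoided with probability $(m-\lambda)_t/(m)_t$. This gives (a).

For (b), let $t=|S\cap B_g|$. If $t=0$, then $\mu_\lambda^g(S)=0$. Otherwise

$$\mu_\lambda^g(S)=\frac1m\sum_{e\in S\cap B_g}\{\mu_\lambda(S)+\mu_\lambda(S\setminus\{e\})\}
=\frac tm\Big(1+\frac{2m-\lambda-t}{\lambda+t-1}\Big)\mu_\lambda(S).$$

The factor equals $\frac{2m-1}{m}\cdot\frac{t}{\lambda+t-1}$, which is at most 2.

For (c), the count in each group has mean $\lambda$ and variance $2\lambda(m-\lambda)/(m+1)$. So $|S|$ has mean $a=n\lambda$ and variance at most $2a$. The identity $1/x=(2a-x)/a^2+(x-a)^2/(a^2x)$ shows that

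$$\{2a-x+(x-a)^2\}/a^2\ge1/x\qquad(x\ge1).$$

The left side is nonnegative at $x=0$, and its expectation at $x=|S|$ is at most $3/a$. ∎

Let $s$ and $\ell$ be positive integers with $s\ell^2<m$, and put $\lambda_j=sj^2$ for $j=1,\dots,\ell$. The Lagrange weights for extrapolating from these nodes to zero are

$$a_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=\frac{2(-1)^{j-1}(\ell!)^2}{(\ell-j)!\,(\ell+j)!},\qquad|a_j|\le2.$$

For $W\ge0$ and each group $g$, define

$$w_g=\frac1m\sum_{e\in B_g}\delta_{\{e\}}+\sum_{j=1}^\ell\big(4\mu_{\lambda_j}-a_j\mu_{\lambda_j}^g\big)+W\delta_{\{1,\dots,D\}},\tag{A.3}$$

where $\delta_S$ is unit mass on the set $S$. By Lemma A.1(b), the $j$th term of the middle sum lies between $0$ and $8\mu_{\lambda_j}$. In particular $w_g\ge0$. A subscript $g$ will refer to a problem with these weights.

**Lemma A.2.**

a. *There are numbers $A_0(F)$ and $\varepsilon_F$, not depending on $g$, such that*
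$$A_g(F)=A_0(F)+(1-|F\cap B_g|/m)\,\varepsilon_F.$$
*If $|F|<\ell$, then $\varepsilon_F=0$. If $s=1$ and $|F|\le k$, then $|\varepsilon_F|\le(k\ell/m)^\ell$.*

b. *For every sweep, $G_g(\boldsymbol\alpha)\ge m/p(B_g)$ and $n^{-1}\sum_gG_g(\boldsymbol\alpha)\ge nm$.*

c. *For $0<\zeta<1$, $\inf_\alpha G_g\le m/(1-\zeta)+40m/(s\zeta)+W$. In particular, $R_g^*\le166m$ if $W\le m$.*

**Proof.** The measure $\mu_\lambda^g$ gives no mass to the empty set, and it avoids $F$ with probability $(1-|F\cap B_g|/m)\phi_F(\lambda)$. This gives the formula in (a), with

$$\varepsilon_F=1-\sum_ja_j\phi_F(\lambda_j).$$

Since $\phi_F(0)=1$, this is the error of extrapolating $\phi_F$ to zero. The degree of $\phi_F$ is at most $|F|$, so the error vanishes if $|F|<\ell$.

If $|F|\le k$, then on $[0,m]$ the polynomial $\phi_F$ is a product of at most $k$ linear factors, with values in $[0,1]$ and slopes of size at most $1/m$. Hence $|\phi_F^{(\ell)}|\le(k/m)^\ell$ there. For $s=1$, the interpolation remainder formula gives

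$$|\varepsilon_F|\le\frac{(k/m)^\ell}{\ell!}\prod_{j=1}^\ell j^2\le(k\ell/m)^\ell.$$

For (b), keep only the first term of (A.3). The arithmetic–harmonic mean inequality gives $G_g\ge m^{-1}\sum_{e\in B_g}1/p_e\ge m/p(B_g)$. Apply it again over $g$, using $\sum_gp(B_g)\le1$.

For (c), spread probability $1-\zeta$ evenly over $B_g$ and probability $\zeta$ evenly over all $nm$ grouped sites. This is a valid sweep because groups are unions of blocks. The first term of (A.3) contributes at most $m/(1-\zeta)$ to $G_g$, and the last contributes $W$. On sets charged by the middle term, $p(S)\ge\zeta|S|/(nm)$. By Lemma A.1(c), that term contributes at most

$$8\sum_j\frac{nm}{\zeta}\cdot\frac3{nsj^2}\le\frac{4\pi^2m}{s\zeta}\le\frac{40m}{s\zeta}.$$

Taking $\zeta=1/2$ and using (3) gives the last assertion. ∎

### A.3. Proofs of Theorems 3.1 and 3.2

We first describe a choice of parameters that is also used in Section A.4. Given an integer $m_0$, let $r=\lfloor\tau/d\rfloor$, and let $m$ be the least multiple of $r$ with $m\ge m_0$. Then $\tau/2\le D\le\tau$, and

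$$D/m\ge D/(m_0+r)\ge\tfrac14\min(\tau/m_0,d).$$

Every loss is at least one. Therefore a lower bound $cD/m$ on the loss implies a lower bound of order $\min\{d,1+\tau/m_0\}$. For the same reason we may assume $m\le D$. When $\tau=d$ we have $r=1$.

For Theorem 3.1, take $s=1$, $\ell=k+1$, $W=0$ and $m_0=\ell^2+1\le5k^2$. Realize each $w_g$ by (A.2). By Lemma A.2(a), all $n$ problems have the same covariances (5), so $\hat{\boldsymbol\alpha}$ has the same law in each. By part (b), some $g$ satisfies

$$E\{R_g(\hat{\boldsymbol\alpha})\}\ge E\{G_g(\hat{\boldsymbol\alpha})\}\ge nm\ge D/2.$$

By part (c), the loss on that problem is at least $D/(332m)$. ∎

For Theorem 3.2, take instead $\ell=k+1$, $W=0$ and $r=m=s\ell^2+1$, so that $n=d$. As before, some $g$ has $E\{G_g(\hat{\boldsymbol\alpha})\}\ge dm$. With $\zeta=s^{-1/2}$, part (c) gives $\inf G_g\le m\{1+o(1)\}$ as $s\to\infty$. Since $R+V=2G$, the second inequality of the theorem holds for large $s$. The first holds because $E\{R(\hat{\boldsymbol\alpha})\}\ge R^*$. ∎

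### A.4. Proof of Theorem 3.3

Let $\ell_0=\lceil\log_9(16N)\rceil$. If $\ell_0\le k$, take $\ell=\ell_0$ and $m_0=3k\ell$. Otherwise take $\ell=k+1$ and $m_0=\ell^2+1$. In both cases

$$\max(\ell^2,k)<m_0\le Ck\min(k,\log N).$$

Choose $r$ and $m$ as in Section A.3, with $s=1$ and $W=m$. By Lemma A.2(a),

$$|A_g(F)-A_1(F)|\le\varepsilon:=(16N)^{-1/2}\qquad(|F|\le k).\tag{A.4}$$

*The estimands.* Let $\Phi$ be the standard normal distribution function. Split the binary digits of $\Phi(Z_e)$ to obtain independent uniform variables $y_e$ and $v_{e,S}$, one for each set $S$ containing $e$. Let each $\chi_{e,S}$ be a function that is constant on each of $J$ equal subintervals of $[0,1)$. Define

$$U_{e,S}=v_{e,S}+\chi_{e,S}(y_e)\bmod1,\qquad
\xi_S=\Phi^{-1}\Big(\sum_{e\in S}U_{e,S}\bmod1\Big),\qquad
h_g=\sum_{S\ne\emptyset}\sqrt{w_g(S)}\,\xi_S.$$

For any fixed choice of the functions $\chi$, the $\xi_S$ are independent standard normal variables, and $\Pi_e\xi_S=1\{e\notin S\}\xi_S$. So $h_g$ is normally distributed and has weights $w_g$.

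*An ideal experiment.* Now choose all the values of all the $\chi_{e,S}$ independently and uniformly on $[0,1)$. Generate in advance $N(k+1)$ draws for each site, to be used in order as the runs require them.

For large $J$, with probability at least $7/8$ no two draws at the same site have $y_e$ in the same subinterval. Conditionally on any such draws, all the attached variables $U_{e,S}$ are independent and uniform. Hence the experiment is within total variation distance $1/8$ of an *ideal* one, in which these variables are independent, uniform and independent of the states.

In the ideal experiment, updating any site of $S$ replaces $\xi_S$ by a standard normal variable independent of everything before it. Condition on the earlier runs and on the sites and states of the present run. The values of $h_g$ in the present run are then centered Gaussian, with a covariance matrix $\Sigma_g$ of size at most $k+1$. Its entries are $A_g(F)$, where $F$ is the set of sites updated between the two times concerned. The last term of (A.3) is refreshed at every update, so $\Sigma_g\ge mI$.

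*Comparing the problems.* Let $\eta_1,\eta_2,\dots$ be the eigenvalues of $\Sigma_g^{-1/2}(\Sigma_1-\Sigma_g)\Sigma_g^{-1/2}$. By (A.4),

$$\sum_i\eta_i^2\le(k+1)^2\varepsilon^2/m^2\le\varepsilon^2\le1/32.$$

The Kullback–Leibler divergence of $N(0,\Sigma_1)$ from $N(0,\Sigma_g)$ is therefore

$$\tfrac12\sum_i\{\eta_i-\log(1+\eta_i)\}\le\varepsilon^2/2.$$

Given the past, the sites and states of a run have the same law in every problem. By the chain rule and Pinsker's inequality, ideal experiments $1$ and $g$ are within total variation distance $\sqrt{N\varepsilon^2/4}=1/8$.

Every sweep has $p(B_g)\le2/n$ for at least half of the groups. So for some $g$, the returned sweep satisfies this inequality with probability at least $1/2$ in ideal experiment 1. It then does so with probability at least $1/4$ in the actual experiment $g$, and hence for some fixed choice of the functions $\chi$.

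On this event Lemma A.2(b) gives $R_g\ge nm/2\ge D/4$. By Lemma A.2(c), the loss is at least $D/(16\cdot166m)$. The opening paragraph of Section A.3 completes the proof. ∎

### A.5. Proofs of Theorems 4.1 and 4.2

**Lemma A.3.** *The polynomial (6) satisfies $\sum_j|q_j|\le b\ell3^\ell$ and, for $0\le x\le1$,*

$$\tfrac14\le(x+\theta)\,q(1-x)\le\tfrac52,\qquad q(1-x)\le1/\theta.$$

**Proof.** Put $\rho(z)=T_\ell(\omega z)/T_\ell(\omega)$. The polynomial $T_\ell$ is convex on $[1,\infty)$, with $T_\ell(1)=1$ and $T_\ell'(1)=\ell^2$. Hence $T_\ell(\omega)\ge2$, and $|\rho|\le1/2$ on $[0,1/\omega]$.

The interval $[1/\omega,1]$ has length $1/(\ell^2+1)$. On it, $\rho$ is convex and increases from at most $1/2$ to $1$. Also $|\rho|\le1$ on $[-1,1]$, so Markov's inequality for polynomials gives $|\rho'|\le\ell^2$ there. Thus, for $0\le z\le1$,

$$\tfrac12\min\{1,\ell^2(1-z)\}\le1-\rho(z)\le\min\{\tfrac32,\ell^2(1-z)\}.$$

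Take $z=(1-x)^b$, for which $\frac12\min(1,bx)\le1-z\le bx$. Dividing by $x$ gives

$$\tfrac14\min(1/x,1/\theta)\le q(1-x)\le\min\{3/(2x),1/\theta\}.$$

These imply the pointwise bounds, with $x=0$ following by continuity.

The Chebyshev recurrence shows that the absolute coefficients of $T_\ell$ sum to at most $3^\ell$. Since $T_\ell(\omega)\ge\omega^\ell$, the same holds for the coefficients $\rho_i$ of $\rho$. Finally, $\rho(1)=1$ gives $q(y)=\sum_{i=1}^\ell\rho_i(1+y+\dots+y^{bi-1})$, which proves the coefficient bound. ∎

**Lemma A.4.** *Algorithm 4.1 always has $R(\hat{\boldsymbol\alpha})\le4dR^*$. If the relaxation time is at most $\tau$ and every score is estimated to within one, then $R(\hat{\boldsymbol\alpha})\le144\max(1,\tau\theta)R^*$.*

**Proof.** The first claim follows from (3), since $\hat\alpha_i\ge1/(2d)$.

Fix a sweep $\boldsymbol\beta$ with finite risk. For any $\boldsymbol\alpha$, put $f=q(P_\alpha)h$ and

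$$Q(\boldsymbol\alpha)=\langle h,f\rangle=\int q(1-x)\,\nu_\alpha(dx).$$

By Lemma A.3, $\|f\|^2\le Q/\theta$ and $\langle f,(L_\alpha+\theta)f\rangle\le5Q/2$. Applying (2) to multiples of $f$ gives $Q^2\le G(\boldsymbol\beta)\langle f,L_\beta f\rangle$. Since $0\le I-P_i\le I$ and $\theta\le1$, it follows that

$$0\le z_i(\boldsymbol\alpha)\le\frac2\theta,\qquad
\sum_i\alpha_iz_i(\boldsymbol\alpha)\le\frac52,\qquad
\sum_i\beta_iz_i(\boldsymbol\alpha)\ge\frac{Q(\boldsymbol\alpha)}{G(\boldsymbol\beta)}.\tag{A.5}$$

In particular, truncation does not increase the error of a score.

Consider the unnormalized weights $d^{-1}\prod_t(1+\theta\hat z_i^{(t)}/2)$. Their sum starts at one. By (A.5), each round multiplies it by at most $1+7\theta/4$. Using $1+x\ge2^x$ on $[0,1]$, we obtain for every $i$

$$\frac{\theta\log2}{2}\sum_{t=1}^M\hat z_i^{(t)}\le\log d+\frac{7M\theta}4.$$

Since $M\theta\ge\log d$, the average of the $\hat z_i^{(t)}$ is at most $5.5/\log2<8$. The average true score is therefore at most 9 for every $i$. The last inequality in (A.5) now gives

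$$M^{-1}\sum_tQ(\boldsymbol\alpha^{(t)})\le9\,G(\boldsymbol\beta).$$

Let $G_\theta(\boldsymbol\alpha)=\langle h,(L_\alpha+\theta)^{-1}h\rangle$. As in (2), this is a supremum of affine functions of $\boldsymbol\alpha$, and so it is convex. By Lemma A.3, $G_\theta\le4Q$. Hence $G_\theta(\bar{\boldsymbol\alpha})\le36\,G(\boldsymbol\beta)$.

With $K=\max(1,\tau\theta)$,

$$L_{\hat\alpha}\ge\tfrac12(L_{\bar\alpha}+1/\tau)\ge(L_{\bar\alpha}+\theta)/(2K).$$

Thus $G(\hat{\boldsymbol\alpha})\le72K\,G(\boldsymbol\beta)$, and (3) gives the claim. ∎

Theorem 4.1 follows, because $2\lceil k/2\rceil-1\le k$ and $\theta\le4/k^2$. ∎

For Theorem 4.2, take

$$\ell=\min\big\{\lceil k/2\rceil,\ \lfloor\tfrac14\log_{81}N\rfloor\big\},\qquad b=\big\lfloor\lceil k/2\rceil/\ell\big\rfloor.$$

For large $C_0$ we have $\ell\ge1$. Moreover $2b\ell-1\le k$, and

$$ck\min(k,\log N)\le k\ell/4\le1/\theta\le k^2.$$

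Put $\Gamma=k3^\ell$, which bounds both $\sum_j|q_j|$ and $1/\theta$. Put $\eta=1/(80\Gamma^2)$.

Suppose that every covariance in (7) is estimated to within $\eta V$. The numerator then has error at most $3\eta\Gamma^2V$, and the denominator has error at most $\eta\Gamma V$. The true denominator is at least $V/8$ by Lemma A.3, so its estimate is at least $V/16$. Since $z_i\le2\Gamma$, the error in the ratio is at most

$$16(3\eta\Gamma^2+2\eta\Gamma^2)=1.$$

If an estimated denominator is ever nonpositive, set the scores to zero.

Each covariance in (7) is the covariance of the first and last values $Y_0,Y_1$ of $h$ in a pilot run whose update sequence is drawn in advance. Two independent such runs give the unbiased estimate $\frac12(Y_0-Y_0')(Y_1-Y_1')$. This does not require the mean of $h$. By the Cauchy–Schwarz inequality, its second moment is at most $(2\kappa+6)V^2/4\le\kappa V^2$.

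By Chebyshev's inequality, an average of $\lceil4\kappa/\eta^2\rceil$ copies is within $\eta V$ of the covariance with probability at least $3/4$. By Hoeffding's inequality, the median of $C\log(1/\varepsilon)$ such averages fails with probability at most $\varepsilon$, for $\varepsilon\le1/2$.

At most $2dk^2M\le Cdk^4\log d$ covariances are needed in all. Use fresh runs for each, with $\varepsilon=1/(2d^2k^2M)$. Then all the estimates succeed with probability at least $1-1/d$. The number of runs is at most

$$C\kappa dk^8\,81^\ell\log^2(dk)\le C\kappa dk^8\log^2(dk)\,N^{1/4}\le N,$$

by condition (c). Lemma A.4 bounds the loss by both $4d$ and $144\max(1,\tau\theta)+4$. ∎

### A.6. Proofs of Theorems 5.1 and 5.2

Here $r=1$, so sites are components and $p=\boldsymbol\alpha$.

For Theorem 5.1(a), let $h=Z_1+(Z_2+\dots+Z_{k+1})/(\sqrt2k)$. The truncated risk is

$$V+2\sum_iw(\{i\})\psi(\alpha_i),\qquad\psi(a)=\sum_{j=1}^k(1-a)^j.$$

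We have $1\le-\psi'\le k^2$ on $[0,1]$. Also $w(\{1\})=1$, and every other weight is at most $1/(2k^2)$. So moving probability to component 1 strictly decreases the objective, and the minimizer has $\hat\alpha_i=\delta$ for all $i\ge2$.

By (A.1), $G(\hat{\boldsymbol\alpha})\ge1/(2k\delta)$. The sweep proportional to $\sqrt{w(\{i\})}$ has $G=(1+1/\sqrt2)^2<3$, so $R^*<6$. This proves (a).

For (b), the algorithm minimizes

$$Q_k(\boldsymbol\alpha)=\int\frac{1-(1-x)^{k+1}}{x}\,\nu_\alpha(dx)\le G(\boldsymbol\alpha).$$

When all $\alpha_i\ge1/(2d)$, the measure $\nu_\alpha$ is supported on $x\ge1/(2d)$. There the numerator is at least $kx/(1+kx)\ge1/(1+2d/k)$. Comparing with the admissible sweep $(\boldsymbol\beta+\mathbf u)/2$ gives

$$G(\hat{\boldsymbol\alpha})\le(1+2d/k)\,Q_k(\hat{\boldsymbol\alpha})\le2(1+2d/k)\,G(\boldsymbol\beta)$$

for every $\boldsymbol\beta$. Now apply (3). ∎

For Theorem 5.2, the assumption means that $w(S)=0$ when $|S|>\Delta$. By inclusion–exclusion, the values $A(F)$ with $|F|\le k$ determine, and are determined by, the sums

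$$\sum_{S\supseteq F}w(S),\qquad|F|\le k.\tag{A.6}$$

If $\Delta\le k$, these determine $w$ by downward induction on $|F|$. The function $G$ in (A.1) is then known. It is lower semicontinuous on the simplex, so it has a minimizer. This proves (a).

For (b), put $\sigma_i^2=\langle h,(I-P_i)h\rangle=\sum_{S\ni i}w(S)$. Write $\sigma(S)=\sum_{i\in S}\sigma_i$ and $\sigma_+=\sum_i\sigma_i$. For any sweep $\boldsymbol\beta$ with finite risk, the Cauchy–Schwarz inequality gives

$$G(\hat{\boldsymbol\alpha})=\sigma_+\sum_S\frac{w(S)}{\sigma(S)}
\le\sigma_+\,G(\boldsymbol\beta)^{1/2}\Big\{\sum_i\beta_i\sum_{S\ni i}\frac{w(S)}{\sigma(S)^2}\Big\}^{1/2}.$$

Each inner sum is at most one, because $\sigma(S)\ge\sigma_i$ when $i\in S$. Also $\sigma_+^2\le d\sum_i\sigma_i^2\le d\Delta V\le d\Delta\,G(\boldsymbol\beta)$. Hence $G(\hat{\boldsymbol\alpha})\le\sqrt{d\Delta}\,G(\boldsymbol\beta)$, and (3) gives (b).

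For (c), we may assume $d\ge4k$. Reserve a set $K$ of $k$ components. From the rest, form $n=\lfloor(d-k)/m\rfloor$ groups of size $m=\lfloor\sqrt d\rfloor$, so that $nm\ge d/4$. In problem $g$, give weight one to the set $\{e\}\cup U$, where $U\subseteq K$, in each of two cases:

- $e\in B_g$ and $|U|$ is even;
- $e$ lies in another group and $|U|$ is odd.

Give all other sets weight zero, and use (A.2). The resulting polynomial has degree at most $k+1$.

The sums (A.6) do not depend on $g$. For $F\subseteq K$ this holds by symmetry. If $F$ has two or more elements outside $K$, the sum is zero. If it has exactly one, then $F\cap K$ is a proper subset of $K$, and so it has equally many even and odd supersets in $K$. Thus $\hat{\boldsymbol\alpha}$ has the same law in all $n$ problems.

The singletons give $G_g(\boldsymbol\alpha)\ge m^2/p(B_g)$. Averaging over $g$ shows that some problem has $E\{G_g(\hat{\boldsymbol\alpha})\}\ge nm^2\ge dm/4$. On the other hand, spreading half the probability over $B_g$ and half over $K$ gives

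$$G_g\le2m^2+d\,2^{k-1}\cdot2k\le(2+k2^k)\,d.$$

The loss is therefore at least $m/\{8(2+k2^k)\}$. ∎
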